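# Simplifying the Analysis of $(\alpha_D,\alpha_G)$-GANs via a Label-Symmetric Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(\alpha_D,\alpha_G)$-GAN, the discriminator (D) and the generator (G) are trained with two different members of the $\alpha$-loss family. Welfert, Kurri, Otstot, and Sankar proved that, on an explicit parameter region, G facing an optimal D minimizes a symmetric $f$-divergence that vanishes only at the real distribution. We give a short, self-contained proof of this theorem. After one weight common to both labels is factored out, the required convexity becomes the positivity of an affine function on an interval. The same argument identifies the exact region of convexity, as well as the strictly larger region in which the real distribution is the generator's unique optimum. We also include a direct proof of the correspondence between class probability estimation losses and symmetric $f$-divergences.

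## I. Introduction

A generative adversarial network (GAN) [3] fits a generated distribution $Q=P_{G_\theta}$ to a real distribution $P=P_r$ by means of a classifier $D:\mathcal X\to[0,1]$ that tries to tell the two apart. Scoring this classifier with a class probability estimation (CPE) loss $\ell$ gives the value function [4]

$$
V(Q,D)=\mathbb E_{X\sim P}[-\ell(1,D(X))]+\mathbb E_{X\sim Q}[-\ell(0,D(X))]. \tag{1}
$$

We write $V_\alpha$ when $\ell$ is the $\alpha$-loss [6]. The original GAN is the zero-sum game with $\alpha=1$.

To stabilize training, Welfert *et al.* [1], [2] assign each player its own parameter. First D maximizes $V_{\alpha_D}$, and then G minimizes $V_{\alpha_G}$ against this response. The main theorem supporting their method, [1, Theorem 10], states that G still minimizes a symmetric $f$-divergence, which vanishes only at $Q=P$, on the union of

$$
R_1=\Big\{\alpha_D\le 1,\ \alpha_G>\frac{\alpha_D}{\alpha_D+1}\Big\},\qquad
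R_2=\Big\{\alpha_D>1,\ \frac{\alpha_D}{2}<\alpha_G\le\alpha_D\Big\}. \tag{2}
$$

The difficulty lies in the convexity of $f$. With a single objective, $f$ is a supremum of affine functions and is convex automatically. With two objectives, this representation is lost.

The proof in [1, Appendix L] differentiates a closed form of $f$ twice and extracts from the result the quotient

$$
\frac{u^{\alpha_D/\alpha_G}+u^{\alpha_D+1}}{u+u^{\alpha_D+\alpha_D/\alpha_G}}.
$$

It then differentiates this quotient and locates its extremum through cases on the order of $\alpha_D$ and $\alpha_G$ and on the position of $u$. The parameter values $1$ and $\infty$ are reached by limits.

### A. Our Contributions

- We prove [1, Theorem 10] in full (Theorem 1). We also test a second derivative, but we obtain it by two uses of the product rule, in a form whose sign can be read off. The closed form of $f$, the auxiliary quotient, its derivative, and the search for its extremum are not needed. The values $\alpha_G=1,\infty$ require no limits, and $P$ and $Q$ may have different supports. Appendix B contains the whole proof and uses only one-variable calculus.
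- From the same formula, we determine exactly when convexity holds and exactly when $P$ is the generator's unique optimum (Theorem 2). In particular, the bound $\alpha_G\le\alpha_D$ in $R_2$ is necessary for the first property but not for the second.
- For comparison with the single-objective case, we prove the correspondence [1, Theorem 1] directly (Proposition 1). Its ingredients are classical, and the other results do not depend on it.

### B. Related Work

The dual-objective theorem first appeared in [2], with the argument described above. We know of no other proof covering $R_1\cup R_2$. Short proofs exist along two lines of the parameter plane. On $\alpha_D=\alpha_G$, the divergence is the Arimoto divergence of Österreicher [8], and Kurri *et al.* [4] derive its convexity from a variational formula. On $\alpha_D=1$, Veiner *et al.* [7] identify it as a Jensen-$f$-divergence.

Describing both partial losses by one weight function is a standard device for proper and composite losses [10], [11]. Shannon [14] likewise advocates working with $f''$ and the derivatives of the partial losses in place of $f$. Our step is to choose the weight so that the two labels contribute reciprocal powers of the likelihood ratio.

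The passage from a loss to an $f$-divergence is well known [9], [15]. For the converse, [1] and [5] invoke the characterization of margin losses by Nguyen *et al.* [9], and Duchi *et al.* [13] give a construction by convex conjugation. We use the supporting-line construction of Savage [12], averaged over the two labels.

Section II fixes notation. Sections III and IV treat one and two objectives, respectively, and Section V gives examples. Complete proofs are in Appendices A–C.

## II. Preliminaries: Classification Losses and $f$-divergences

Let $P$ and $Q$ have densities $p$ and $q$ with respect to a base measure $dx$. We discard the set where both densities vanish and use the conventions $0\cdot\infty=0$ and $1/\infty=0$. As in [1], the discriminator has unlimited capacity, so it ranges over measurable functions.

### A. Background on Loss Functions

A symmetric CPE loss is specified by one function $\phi$, through $\ell(1,y)=\ell(0,1-y)=-\phi(y)$. Then (1) reads

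$$
V(Q,D)=\int\big[p\,\phi(D)+q\,\phi(1-D)\big]\,dx .
$$

For $\alpha\in(0,\infty]$, the $\alpha$-loss corresponds to

$$
\phi_\alpha(y)=-\int_y^1 z^{-1/\alpha}\,dz,\qquad y\in[0,1]. \tag{3}
$$

This equals $\log y$ for $\alpha=1$, $y-1$ for $\alpha=\infty$, and $\frac{\alpha}{\alpha-1}(y^{1-1/\alpha}-1)$ otherwise.

### B. Background on $f$-divergences

For a convex $f$ on $(0,\infty)$ with $f(1)=0$, define

$$
D_f(P\|Q)=\int q\,f(p/q)\,dx .
$$

The integrand is taken to be $q\,f(0^+)$ where $p=0$, and $p\lim_{u\to\infty}f(u)/u$ where $q=0$. Adding a multiple of $u-1$ to $f$ leaves $D_f$ unchanged. Replacing $f(u)$ by $uf(1/u)$ exchanges $P$ and $Q$.

## III. Single-objective GANs

We start with the zero-sum game. Following the standing assumptions of [1], call $\phi:(0,1)\to\mathbb R$ *admissible* if it is nondecreasing and $\phi(y)+\phi(1-y)\le2\phi(\frac12)$ for all $y$. In this section, discriminators take values in $(0,1)$, as sigmoid outputs do, and are required to make both expectations in (1) finite.

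**Proposition 1** ([1, Theorem 1]). *For every admissible $\phi$, there is a convex $f:(0,\infty)\to[0,\infty]$ with $f(1)=0$ such that, for all $P$ and $Q$,*

$$
\sup_D V(Q,D)=D_f(P\|Q)+2\phi(\tfrac12).
$$

*Conversely, every symmetric $f$-divergence with $f:(0,\infty)\to\mathbb R$ arises in this way.*

*Proof sketch.* Pointwise maximization expresses $f$ as a supremum of affine functions. For the converse, take the slope and intercept of a supporting line of $f$ as the two scores, and average over the exchange of labels. See Appendix A.

## IV. Dual-objective GANs

### A. $(\alpha_D,\alpha_G)$-GANs

We now let the two players use different losses. For $\alpha_D<\infty$ and $u>0$, define

$$
t=t(u)=\frac{u^{\alpha_D}}{1+u^{\alpha_D}},\qquad
g(u)=u\,\phi_{\alpha_G}(t)+\phi_{\alpha_G}(1-t)-(u+1)\,\phi_{\alpha_G}(\tfrac12). \tag{4}
$$

**Theorem 1** ([1, Theorem 10]). *Let $(\alpha_D,\alpha_G)\in(0,\infty]^2$. For each $Q$, the objective $V_{\alpha_D}(Q,\cdot)$ is maximized by*

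$$
D^*=\frac{p^{\alpha_D}}{p^{\alpha_D}+q^{\alpha_D}}, \tag{5}
$$

*which for $\alpha_D=\infty$ means $1$, $\frac12$, or $0$ according as $p>q$, $p=q$, or $p<q$. If $(\alpha_D,\alpha_G)\in R_1\cup R_2$, then $g$ is strictly convex, $g(1)=0$, and*

$$
V_{\alpha_G}(Q,D^*)=D_g(P\|Q)+2\phi_{\alpha_G}(\tfrac12). \tag{6}
$$

*The divergence $D_g$ is symmetric and non-negative, and it vanishes if and only if $Q=P$.*

*Proof sketch.* The discriminator is optimized pointwise. With $s=\alpha_D/(2\alpha_G)$, the derivatives of $\phi_{\alpha_G}(t)$ and $\phi_{\alpha_G}(1-t)$ with respect to $\log u$ are $ku^{-s}$ and $-ku^{s}$, for one positive weight $k$. It follows that $g''$ has the sign of

$$
(1-s)+(\alpha_D-s)\tau
$$

for an explicit $\tau=\tau(u)\in(-1,1)$. On $R_1$, it suffices to check the endpoints $\tau=\pm1$. On $R_2$, both coefficients are positive and $\tau\ge0$. See Appendix B.

**Remark 1.** Put $\beta=1-1/\alpha_G$. The theorem in [1] is written in terms of

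$$
f_{\alpha_D,\alpha_G}(u)=\frac1\beta\left(\frac{u^{\alpha_D\beta+1}+1}{(u^{\alpha_D}+1)^{\beta}}-2^{1-\beta}\right)=g(u)+\frac{2^{-\beta}}{\beta}(u-1).
$$

Thus $f_{\alpha_D,\alpha_G}$ and $g$ have the same second derivative and define the same divergence. The constant in (6) is $\frac{\alpha_G}{\alpha_G-1}(2^{1/\alpha_G}-2)$, as in [1]. Dropping the linear term removes the pole at $\alpha_G=1$.

No pair in (2) has $\alpha_D=\infty$. For the limiting pair $(\infty,\infty)$ discussed in [1], substituting (5) gives $V_\infty(Q,D^*)=-\int\min(p,q)\,dx$, which is the total variation distance minus $1$.

### B. Exact Parameter Regions

The sign formula for $g''$ holds outside (2) as well, so it also gives necessary conditions. Call a pair $(\alpha_D,\alpha_G)$ *identifying* if, on every sample space,

$$
V_{\alpha_G}(Q,D^*)>2\phi_{\alpha_G}(\tfrac12)\qquad\text{whenever } Q\ne P .
$$

The right side is the generator's value at $Q=P$.

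**Theorem 2.** *Let $\alpha_D<\infty$ and $m=\max\{\frac{\alpha_D}{2},\frac{\alpha_D}{\alpha_D+1}\}$. The pair $(1,\frac12)$ has $g\equiv0$ and is not identifying. For every other pair:*

*(a) $g$ is convex if and only if $\alpha_G\ge m$ and at least one of $\alpha_D\le1$, $\alpha_G\le\alpha_D$ holds. In that case, $g$ is strictly convex.*

*(b) The pair is identifying if and only if $\alpha_G\ge m$.*

*Proof sketch.* For (a), evaluate the affine function at the two ends of the range of $\tau$. For (b), start at $\alpha_G=m$ and observe that $2^{-1/\alpha_G}g(u)$ increases with $\alpha_G$. Two-point distributions give the counterexamples below $m$. See Appendix C.

## V. Illustration of Results

The following cases can be checked directly from (4).

| $(\alpha_D,\alpha_G)$ | Formula | Behavior |
|---|---|---|
| $(1,1)$ | $g''(u)=\dfrac{1}{u(1+u)}$ | The original GAN. As on the whole diagonal, $\tau\equiv0$. |
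| $(a,\frac12)$ | $g(u)=1+u-u^a-u^{1-a}$ | The weight $k$ is constant, and $g$ is convex exactly for $a\le1$. |
| $(2,1)$ | $g''(u)=\dfrac{2(u-1)^2(u+1)}{u(1+u^2)^2}$ | Strictly convex, on a boundary that $R_2$ excludes. |
| $(2,\infty)$ | $g(u)=\dfrac{(u-1)^2(u+1)}{2(u^2+1)}$ | Identifying but not convex, since $g''(0^+)=-2$. |

## VI. Conclusion

Treating the two labels symmetrically reduces the convexity question for $(\alpha_D,\alpha_G)$-GANs to the sign of one affine function. Its values at $-1$, $0$, and $1$ produce three of the boundaries in (2), and the change of sign of its argument produces the fourth. These results concern population objectives with an optimal discriminator. They leave open whether the identifying but non-convex pairs of Theorem 2 are useful in training.

## References

[1] M. Welfert, G. R. Kurri, K. Otstot, and L. Sankar, "Addressing GAN training instabilities via tunable classification losses," arXiv:2310.18291. Numbering follows the October 2023 version.

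[2] M. Welfert, K. Otstot, G. R. Kurri, and L. Sankar, "$(\alpha_D,\alpha_G)$-GANs: Addressing GAN training instabilities via dual objectives," arXiv:2302.14320, 2023.

[3] I. Goodfellow *et al.*, "Generative adversarial nets," in *Advances in Neural Information Processing Systems*, 2014.

[4] G. R. Kurri, T. Sypherd, and L. Sankar, "Realizing GANs via a tunable loss function," arXiv:2106.05232, 2021.

[5] G. R. Kurri, M. Welfert, T. Sypherd, and L. Sankar, "$\alpha$-GAN: Convergence and estimation guarantees," arXiv:2205.06393, 2022.

[6] T. Sypherd *et al.*, "A tunable loss function for robust classification: Calibration, landscape, and generalization," *IEEE Trans. Inf. Theory*, 2022.

[7] J. Veiner, F. Alajaji, and B. Gharesifard, "A unifying generator loss function for generative adversarial networks," arXiv:2308.07233, 2023.

[8] F. Österreicher, "On a class of perimeter-type distances of probability distributions," *Kybernetika*, 1996.

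[9] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "On surrogate loss functions and $f$-divergences," *Ann. Statist.*, 2009.

[10] E. H. Shuford, A. Albert, and H. E. Massengill, "Admissible probability measurement procedures," *Psychometrika*, 1966.

[11] M. D. Reid and R. C. Williamson, "Composite binary losses," *J. Mach. Learn. Res.*, 2010.

[12] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, 1971.

[13] J. C. Duchi, K. Khosravi, and F. Ruan, "Multiclass classification, information, divergence, and surrogate risk," arXiv:1603.00126, 2016.

[14] M. Shannon, "Properties of f-divergences and f-GAN training," arXiv:2009.00757, 2020.

[15] A. Balsubramani, "Linking generative adversarial learning and binary classification," arXiv:1709.01509, 2017.

## Appendix A: Proof of Proposition 1

For $v,w\ge0$, let

$$
F(v,w)=\sup_{0<y<1}\big[v\phi(y)+w\phi(1-y)\big]-(v+w)\phi(\tfrac12),\qquad f(u)=F(u,1).
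$$

The function $F$ is non-negative, symmetric, homogeneous, convex, and lower semicontinuous, with $F(1,1)=0$. Convexity gives $f(u)\le(1-u)F(0,1)$ for $0<u<1$, so semicontinuity gives $f(0^+)=F(0,1)$. By symmetry, $\lim_{u\to\infty}f(u)/u=F(1,0)$. Hence, for every $D$,

$$
V(Q,D)-2\phi(\tfrac12)\le\int F(p,q)\,dx=D_f(P\|Q).
$$

Choose $y_1=\frac12,y_2,\dots$ so that the pairs $(\phi(y_i),\phi(1-y_i))$ are dense among all such pairs. Let $D_n(x)$ be the first maximizer of $p(x)\phi(y)+q(x)\phi(1-y)$ among $y_1,\dots,y_n$. By monotone convergence, $V(Q,D_n)-2\phi(\frac12)$ tends to the upper bound.

For the converse, let $f$ define a symmetric divergence. For $0<y<1$, choose a supporting line $u\mapsto A(y)u+B(y)$ of $f$ at $y/(1-y)$, and set

$$
\phi(y)=\tfrac12\big[A(y)+B(1-y)\big].
$$

As the point of contact moves right along $(0,\infty)$, slopes do not decrease and intercepts do not increase. So $\phi$ is nondecreasing, and $\phi(\frac12)=\frac12f(1)=0$. For $v,w>0$,

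$$
\begin{aligned}
v\phi(y)+w\phi(1-y)&=\tfrac12\big[vA(y)+wB(y)\big]+\tfrac12\big[wA(1-y)+vB(1-y)\big]\\
&\le\tfrac12\,wf(v/w)+\tfrac12\,vf(w/v),
\end{aligned}
$$

with equality at $y=v/(v+w)$. Taking $v=w$ shows that $\phi$ is admissible. By the first part, its value is $\frac12D_f(P\|Q)+\frac12D_f(Q\|P)=D_f(P\|Q)$. ∎

## Appendix B: Proof of Theorem 1

Write $a=\alpha_D$ and $\phi=\phi_{\alpha_G}$.

**The discriminator.** At each $x$, the function $y\mapsto p\phi_a(y)+q\phi_a(1-y)$ has derivative $py^{-1/a}-q(1-y)^{-1/a}$ on $(0,1)$. This is non-negative for $y<D^*$ and non-positive for $y>D^*$, so $D^*$ is optimal.

**Convexity.** From now on $a<\infty$. Set

$$
s=\frac{a}{2\alpha_G},\qquad k=k(u)=a\,[t(1-t)]^{1-s/a}>0 .
$$

The relation $t/(1-t)=u^a$ gives

$$
ut'=at(1-t),\qquad t^2=t(1-t)u^a,\qquad (1-t)^2=t(1-t)u^{-a}.
$$

Since $\phi'(y)=(y^2)^{-s/a}$, the chain rule yields

$$
\frac{d}{du}\phi(t)=ku^{-s-1},\qquad \frac{d}{du}\phi(1-t)=-ku^{s-1},\qquad uk'=-(a-s)(2t-1)k. \tag{7}
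$$

Differentiating (4) twice with the help of (7), we obtain

$$
\begin{aligned}
g'(u)&=\phi(t)-\phi(\tfrac12)+k\,(u^{-s}-u^{s-1}),\\
g''(u)&=(1-s)\,k\,(u^{-s-1}+u^{s-2})+k'\,(u^{-s}-u^{s-1})\\
&=k\,(u^{-s-1}+u^{s-2})\,L(\tau),
\end{aligned} \tag{8}
$$

where, because $2t-1=(u^a-1)/(u^a+1)$,

$$
L(\tau)=(1-s)+(a-s)\tau,\qquad \tau=\frac{u^a-1}{u^a+1}\cdot\frac{u^{2s-1}-1}{u^{2s-1}+1}\in(-1,1).
$$

- The inequalities defining $R_1$ say that $L(-1)=1-a\ge0$ and $L(1)=1+a-2s>0$. Since $L$ is affine, $L(\tau)>0$.
- The inequalities defining $R_2$ say that $\frac12\le s<1<a$. Then $\tau\ge0$ and both coefficients of $L$ are positive, so $L(\tau)>0$.

Thus $g$ is strictly convex on both regions.

**The generator.** Since $t(1/u)=1-t(u)$, we have $g(1)=0$ and $g(u)=ug(1/u)$. The latter identity makes $D_g$ symmetric, and differentiating it at $1$ gives $g'(1)=0$. By strict convexity, $g(u)>0$ for $u\ne1$. Substituting $D^*$ gives

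$$
V_{\alpha_G}(Q,D^*)-2\phi(\tfrac12)=\int_{pq>0}q\,g(p/q)\,dx-\phi(\tfrac12)\int_{pq=0}(p+q)\,dx. \tag{9}
$$

As $\phi(\frac12)<0$, the right side is non-negative, and it vanishes exactly when $p=q$ almost everywhere.

It remains to match the last term with the convention defining $D_g$. As $u\to0$, we have $t\sim u^a$. Hence $u\phi(t)$ is $O(u^{1+a-2s})$ if $\alpha_G<1$, and $O(u\log(1/u))$ otherwise. Both bounds tend to $0$, since $1+a-2s>0$ on $R_1\cup R_2$. Therefore

$$
\lim_{u\to\infty}g(u)/u=g(0^+)=-\phi(\tfrac12),
$$

and the right side of (9) is $D_g(P\|Q)$. ∎

**Remark 2.** The quantities $ku^{s}$ and $ku^{-s}$ are the saturating and non-saturating gradient scalars of [1, Theorem 12], where they are used to study training dynamics. The weight $k$ is their geometric mean.

**Remark 3.** The non-saturating objective of [1, Theorem 11] has generating function $h(u)=\phi(\frac12)-\phi(t)$. By (7),

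$$
h''(u)=ku^{-s-2}\big[(1+2s-a)(1-t)+(1+a)t\big].
$$

For $a<\infty$, this shows that $h$ is strictly convex exactly when $1/\alpha_D+1/\alpha_G\ge1$. This is the region of that theorem together with its boundary curve.

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B. Formulas (8) and (9), the identity $g(u)=ug(1/u)$, and the equalities $g(1)=g'(1)=0$ hold for all $a<\infty$ and all $\alpha_G$. At $(1,\frac12)$ we have $a=s=1$, so $L\equiv0$ and $g\equiv0$.

**(a)** If $\alpha_G=a$, then $\tau\equiv0$ and $L(\tau)=\frac12$, so $g$ is strictly convex, in agreement with the stated condition.

Otherwise, let $\varepsilon=\pm1$ be the sign of $2s-1$. The function $\varepsilon\tau(u)$ has range $[0,1)$ and vanishes only at $u=1$. By (8), $g$ is convex if and only if $L(0)\ge0$ and $L(\varepsilon)\ge0$.

- If $\alpha_G<a$, then $\varepsilon=1$, and the two conditions read $\alpha_G\ge a/2$ and $\alpha_G\ge a/(a+1)$.
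- If $\alpha_G>a$, then $\varepsilon=-1$. Here $L(0)>0$ and $\alpha_G\ge m$ are automatic, and $L(-1)\ge0$ reads $a\le1$.

When both conditions hold, $g''(u)>0$ for all $u\ne1$ unless $L\equiv0$. That exception forces $a=s=1$, which is the excluded pair.

**(b)** We first show that a pair is identifying if and only if $g(u)>0$ for all $u\ne1$. Sufficiency follows from (9). For necessity, take the two-point distributions $P=(u,1)/(1+u)$ and $Q=(1,u)/(1+u)$, for which (9) equals $2g(u)/(1+u)$. In particular, $(1,\frac12)$ is not identifying.

At $\alpha_G=m$, part (a) gives $g(u)>0$ for $u\ne1$, except when $a=1$, where $g\equiv0$. To pass to larger $\alpha_G$, let

$$
\psi_\alpha(y)=2^{-1/\alpha}\big[\phi_\alpha(y)-\phi_\alpha(\tfrac12)\big]=\int_{1/2}^y(2z)^{-1/\alpha}\,dz .
$$

The integrand increases with $\alpha$ for $z>\frac12$ and decreases with $\alpha$ for $z<\frac12$. So $\psi_\alpha(y)$ is strictly increasing in $\alpha$ for each $y\in(0,1)$ other than $\frac12$. Since $t$ does not depend on $\alpha_G$, the quantity

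$$
2^{-1/\alpha_G}g(u)=u\,\psi_{\alpha_G}(t)+\psi_{\alpha_G}(1-t)
$$

is strictly increasing in $\alpha_G$ for $u\ne1$. Hence $g(u)>0$ for $u\ne1$ whenever $\alpha_G>m$.

Finally, suppose $\alpha_G<m$. If $\alpha_G<a/2$, then $L(0)<0$, so $g''(1)<0$ and $g$ takes negative values near $1$. If $\alpha_G<a/(a+1)$, then $\alpha_G<1$ and $1+a-2s<0$, so

$$
u\phi(t)\sim\frac{\alpha_G}{\alpha_G-1}\,u^{1+a-2s}\to-\infty\qquad(u\to0),
$$

and $g(0^+)=-\infty$. In either case the pair is not identifying. ∎
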